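\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MMD}{\widehat{\mathrm{MMD}}^2}

\begin{document}

\title{Nonnegative Estimation of the MMD Variance under Unbalanced Sampling: Exact Sample Threshold and Sharp Bias Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unbiased estimator of the variance of the Maximum Mean Discrepancy (MMD) is often negative near the null hypothesis. We determine how far this defect can be repaired. For the Laplace and Gaussian kernels, the variance at sample sizes $(n,m)$ has a nonnegative unbiased estimator if and only if at least $2n$ and $2m$ observations are available. With $cn$ and $cm$ observations, and covariance operators bounded away from zero, the least worst-case relative bias of a nonnegative estimator converges to a number $\beta(c)$. This number does not depend on the kernel, the dimension or the imbalance. We prove that $\beta(c)\sim32\exp(-\pi^2/(2-c))$ as $c\uparrow2$. Without additional data, the least bias lies between $0.088\%$ and $0.34\%$. It never vanishes, but it is less than one hundredth of the bias caused by truncation at zero.
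\end{abstract}

\section{Introduction}

A kernel two-sample analysis compares two distributions through an estimate of their Maximum Mean Discrepancy (MMD) \cite{gretton}. Error bars, power criteria and stopping rules also need the variance of that estimate. Sutherland and Deka \cite{sutherland} estimated it without bias for balanced samples, and Wei et al.\ \cite{wei} developed the theory for unequal sample sizes. Zhong et al.\ \cite{zhong} then obtained an unbiased estimator $\widehat V$ for unbalanced samples, together with a quasi-linear algorithm for the univariate Laplace kernel.

However, $\widehat V$ can be negative. This happens in five of the sixteen null experiments in Tables~1 and~3 of \cite{zhong}, although the stopping rule proposed there takes its square root. The usual alternatives give up unbiasedness. They include the plug-in estimator of Liu et al.\ \cite{liu}, the jackknife \cite{efron}, and corrections of negative values such as that of Wang and Lindsay \cite{wang}. Near the null hypothesis, the fluctuations of $\widehat V$ have the same order as the variance itself, so larger samples do not remove the relative bias of truncation. Menzel \cite{menzel} proved a related failure of uniform consistency for nearly degenerate statistics.

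The conflict between sign and bias has been studied in other settings. LaMotte \cite{lamotte} and Hartung \cite{hartung} treated quadratic estimators of variance components. Jacob and Thiery \cite{jacob} ruled out general procedures that turn unbiased estimators into nonnegative unbiased ones. On the other hand, Brunner and Konietschke \cite{brunner} showed that the Mann--Whitney variance has a nonnegative unbiased estimator, so the answer depends on the statistic. For the MMD variance, we know of no earlier lower bound on the bias of arbitrary nonnegative estimators, and no nonnegative estimator with uniformly small relative bias.

This paper provides both, and the two match in the limit. We use several classical ideas. Conditioning on a sufficient statistic follows Halmos \cite{halmos}. The passage to a Gaussian limit experiment is Le Cam's method, which Hirano and Porter \cite{hirano} used to exclude locally unbiased estimators of nondifferentiable functionals. In the Gaussian problem, we start from the exponentially accurate trapezoidal rule \cite{trefethen} and from Bohman's band-limited density of least variance \cite{bohman}. These two objects account for the exponent $\pi^2/(2-c)$. To obtain the exact asymptotics, we deform both by the same quotient of Gamma functions.

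Section~\ref{sec2} fixes the setting. Section~\ref{sec3} proves the sample threshold, the reduction to a Gaussian problem, and the sharp asymptotics. Section~\ref{sec4} gives numerical bounds when no additional data are available. The longest argument is deferred to Appendix~\ref{app}.

\section{Background}\label{sec2}

\subsection{The MMD statistic and its variance}

Let $k$ be a continuous positive definite kernel on $\R^d$ with $k(x,x)\le1$. The main examples are the Laplace kernel $\exp(-\|x-y\|/\sigma)$ and the Gaussian kernel $\exp(-\|x-y\|^2/2\sigma^2)$. For $X\sim\PP$, let $\mu_\PP$ and $C_\PP$ be the mean and the covariance operator of $k(X,\cdot)$ in the reproducing kernel Hilbert space, and put $\Delta=\mu_\PP-\mu_\QQ$. Norms and inner products of operators are Hilbert--Schmidt, and $(n)_j$ is the falling factorial.

For independent i.i.d.\ samples of sizes $n,m\ge4$ from $\PP$ and $\QQ$, the statistic
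\[
\MMD=\frac1{(n)_2}\sum_{i\ne i'}k(X_i,X_{i'})+\frac1{(m)_2}\sum_{j\ne j'}k(Y_j,Y_{j'})-\frac2{nm}\sum_{i,j}k(X_i,Y_j)
\]
has variance $V=V_1+V_2$, where \cite{zhong}
\[
V_1=4\langle\Delta,\Sigma\Delta\rangle,\qquad
V_2=\frac{2\|C_\PP\|^2}{(n)_2}+\frac{2\|C_\QQ\|^2}{(m)_2}+\frac{4\langle C_\PP,C_\QQ\rangle}{nm},
\]
and $\Sigma=C_\PP/n+C_\QQ/m$. With $M=\min\{n,m\}$, it follows that
\begin{equation}\label{eq:V0}
1\le\frac{V}{V^\circ}\le\frac{M}{M-1},\qquad V^\circ:=4\langle\Delta,\Sigma\Delta\rangle+2\|\Sigma\|^2 .
\end{equation}

\subsection{Nonnegative estimators and relative bias}

An estimator $T$ of $V$ is any measurable, possibly randomized, function of $n'$ observations from $\PP$ and $m'$ observations from $\QQ$. The setting of \cite{zhong} is $(n',m')=(n,m)$. Other values arise when $\MMD$ is computed on part of the data, or when a future experiment is being planned.

We measure bias over the nonparametric class
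\[
\mathcal F_\delta=\{(\PP,\QQ):\|C_\PP\|\ge\delta,\ \|C_\QQ\|\ge\delta\}.
\]
Here $\delta$ is any fixed number with $0<\delta<\frac14\sup_{x,y}\|k(x,\cdot)-k(y,\cdot)\|^2$. For the Laplace and Gaussian kernels this means $0<\delta<1/2$. The class contains null pairs, local alternatives and fixed alternatives. The quantity of interest is
\[
B(n,m;n',m')=\inf_{T\ge0}\ \sup_{(\PP,\QQ)\in\mathcal F_\delta}\left|\frac{\E T}{V}-1\right|.
\]
Limits are taken in the regime
\begin{equation}\label{eq:regime}
n,m\to\infty,\qquad n'/n\to c,\qquad m'/m\to c,\qquad 0<c<\infty,
\end{equation}
with no condition on $n/m$.

\section{Nonnegative estimation of the MMD variance and its least bias}\label{sec3}

\subsection{Exact sample threshold for unbiased estimation}

Running the experiment twice gives a nonnegative unbiased estimator of any variance. Although $\widehat V$ needs only four observations per sample, nonnegativity requires the entire second run. A surplus in one sample cannot replace even one observation in the other.

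\begin{theorem}\label{thm:threshold}
Let $k$ be the Laplace or Gaussian kernel. An estimator $T\ge0$ with $\E T=V$ for all $\PP,\QQ$ exists if and only if $n'\ge2n$ and $m'\ge2m$. The same holds if unbiasedness is required only for distributions with smooth densities.
\end{theorem}

\begin{proof}
For sufficiency, take half the squared difference of two independent copies of $\MMD$. For necessity, symmetry and the option of ignoring data reduce the claim to $n'=L:=2n-1$, with $m'$ arbitrary.

Work on the first coordinate axis. Let $X_i=\xi_i\in\{-1,1\}$ have mean $p$, and let $\QQ$ be the point mass at a small $y>0$. With $Z=\xi_1+\dots+\xi_n$, we have $\MMD=\mathrm{const}+A(Z^2-\tau Z)$, where
\[
A=\frac{1-k(1,-1)}{2(n)_2},\qquad \tau=\frac{k(1,y)-k(-1,y)}{nA}.
\]
Choose $y$ so that $0<\tau<2$. Expanding $Z^2=n+\sum_{i\ne j}\xi_i\xi_j$ gives
\begin{equation}\label{eq:poly}
\frac V{A^2}=2(n)_2\big[1+(L-3)p^2-(L-2)p^4\big]-4\tau(n)_2(p-p^3)+\tau^2n(1-p^2).
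\end{equation}

Let $\mathcal E$ be the event that exactly $n$ of $\xi_1,\dots,\xi_L$ equal $1$. Define a linear functional on polynomials of degree at most $L$ by $\Lambda(p^j)=\E[\xi_1\cdots\xi_j\mid\mathcal E]$. Expanding a function $g$ of the signs in multilinear monomials shows that $\Lambda(\E g)=\E[g\mid\mathcal E]$. Taking $g=\E[T\mid\xi_1,\dots,\xi_L]$, we see that a nonnegative unbiased $T$ forces $\Lambda(V)\ge0$.

Now $\binom Lj\Lambda(p^j)$ is the coefficient of $x^j$ in $(1+x)(1-x^2)^{n-1}$. Hence
\[
\Lambda(p)=-\Lambda(p^2)=\frac1L,\qquad \Lambda(p^4)=-\Lambda(p^3)=\frac3{L(L-2)}.
\]
Thus $\Lambda$ annihilates the square bracket in Eq.~\eqref{eq:poly}, and
\[
\frac{\Lambda(V)}{A^2}=\frac{\tau n(L+1)}L\left(\tau-\frac{4(n-1)}{2n-3}\right)<0,
\]
a contradiction.

Finally, add independent Gaussian noise to every observation. Then $V$ is still a polynomial of degree at most four in $p$, and its coefficients converge to those above as the noise level tends to zero. So $\Lambda(V)<0$ for small noise, and the same argument applies.
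\end{proof}

\subsection{Reduction to a univariate Gaussian problem}

Theorem~\ref{thm:threshold} leaves open whether the bias can tend to zero below the threshold. We show that one scalar problem governs this question. Let $\varphi$ be the standard normal density, and put
\[
a=1-c/2,\qquad v(\theta)=\theta^2+c/2,\qquad q(z)=z^2-a .
\]
Then $q*\varphi=v$, so $q$ is unbiased for $v(\theta)$ given one observation from $\mathcal N(\theta,1)$. A \emph{rule} is a nonnegative measure $t$ on $\R$; functions are identified with densities. Define
\begin{equation}\label{eq:beta}
\operatorname{bias}(t)=\sup_{\theta\in\R}\left|\frac{(t*\varphi)(\theta)}{v(\theta)}-1\right|,\qquad \beta(c)=\inf_t\operatorname{bias}(t).
\end{equation}
The rule $t=0$ gives $\beta\le1$, and $t=q$ gives $\beta(c)=0$ for $c\ge2$. Changing $c$ to $c'$ multiplies $v$ by a factor between $1$ and $c'/c$, so $\beta$ is continuous. Since $\varphi\ge\varphi(1)$ on $[-1,1]$, every rule satisfies
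\begin{equation}\label{eq:mass}
t([x,x+1])\le(1+\operatorname{bias}(t))\,v(x)/\varphi(1).
\end{equation}

\begin{lemma}\label{lem:smooth}
For every $b>\beta(c)$ there is a smooth function $t\ge0$ with $\operatorname{bias}(t)\le b$ whose second and third derivatives are bounded.
\end{lemma}

\begin{proof}
Take a rule $t_0$ with bias less than $b$, and let $\rho=t_0-q$. For $R>1$, let $\zeta:\R\to[0,1]$ be $1/R$-Lipschitz, equal to $1$ on $[-R,R]$ and equal to $0$ outside $[-2R,2R]$. Then $t_1=q+\zeta\rho=\zeta t_0+(1-\zeta)q$ is nonnegative. By Eq.~\eqref{eq:mass},
\[
((\zeta\rho)*\varphi)(\theta)=\zeta(\theta)(\rho*\varphi)(\theta)+O(v(\theta)/R)
\]
uniformly in $\theta$. So $\operatorname{bias}(t_1)<b$ for large $R$. Convolve $t_1$ with a smooth even probability density supported in $[-\eta,\eta]$. This raises the bias by at most $O(\eta^2)$. The result is the sum of $q$, a constant, and a smooth function of compact support.
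\end{proof}

Such a function yields an estimator of $V$ as follows.
\begin{enumerate}
\item Reserve $\ell=\lceil\log M\rceil$ pilot observations from each sample. Form their unbiased sample covariance operators $\widetilde C_\PP$ and $\widetilde C_\QQ$.
\item Find the positive eigenvalues $\lambda_j$ and corresponding orthonormal eigenvectors $e_j$ of $\widetilde\Sigma=\widetilde C_\PP/n+\widetilde C_\QQ/m$.
\item Let $\widehat\Delta$ be the difference of the empirical mean embeddings of the remaining observations, and return
\begin{equation}\label{eq:T}
T=\frac4c\sum_j\lambda_j^2\,t(W_j),\qquad W_j=\sqrt{c/\lambda_j}\,\langle\widehat\Delta,e_j\rangle .
\end{equation}
\end{enumerate}
With $N=n'+m'$, this takes $O(N\log N)$ kernel evaluations and one eigenproblem of size $2\ell$, for every kernel and dimension.

\begin{proposition}\label{prop:upper}
Let $t$ and $b$ be as in Lemma~\ref{lem:smooth}. The estimator in Eq.~\eqref{eq:T} is nonnegative, and $\sup_{\mathcal F_\delta}|\E T/V-1|\le b+o(1)$ in the regime \eqref{eq:regime}.
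\end{proposition}

\begin{proof}
All bounds below are uniform on $\mathcal F_\delta$. Put $\Sigma'=c\operatorname{Cov}(\widehat\Delta)$. Boundedness of the kernel gives
\begin{gather*}
\E\widetilde\Sigma=\Sigma,\qquad \E\|\widetilde\Sigma-\Sigma\|^2=O(\ell^{-1}M^{-2}),\\
\|\Sigma'-\Sigma\|=o(M^{-1}),\qquad \operatorname{tr}\widetilde\Sigma+\operatorname{tr}\Sigma'=O(M^{-1}).
\end{gather*}
Condition on the pilot observations. Then $W_j$ has mean $\theta_j=\sqrt{c/\lambda_j}\langle\Delta,e_j\rangle$ and variance $s_j^2=\langle e_j,\Sigma'e_j\rangle/\lambda_j$. Moreover, $W_j-\theta_j$ is a sum of independent centered terms, each bounded by $O(M^{-1}\lambda_j^{-1/2})$.

Replace these terms one at a time by Gaussian variables with the same variances, as in Lindeberg's argument. Since $t'''$ is bounded, the mean of $t(W_j)$ changes by $O(s_j^2M^{-1}\lambda_j^{-1/2})$. Changing the Gaussian variance from $s_j^2$ to $1$ costs at most $\|t''\|_\infty|s_j^2-1|/2$. After multiplication by $\lambda_j^2$ and summation, the total error is
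\[
O\Big(M^{-1}\|\widetilde\Sigma\|^{1/2}\operatorname{tr}\Sigma'+\|\widetilde\Sigma\|\,\|\Sigma'-\widetilde\Sigma\|\Big),
\]
where the second term uses the Cauchy--Schwarz inequality. Its expectation is $o(M^{-2})$.

The main term $(4/c)\sum_j\lambda_j^2(t*\varphi)(\theta_j)$ lies between $1-b$ and $1+b$ times
\[
\frac4c\sum_j\lambda_j^2v(\theta_j)=4\langle\Delta,\widetilde\Sigma\Delta\rangle+2\|\widetilde\Sigma\|^2 .
\]
This has expectation $V^\circ+o(M^{-2})$. Since $V^\circ\ge2\delta^2M^{-2}$, Eq.~\eqref{eq:V0} completes the proof.
\end{proof}

For the converse, fix any distribution $\PP_0$ with covariance operator $C\ne0$. Let $\gamma_1\ge\dots\ge\gamma_J>0$ be leading eigenvalues of $C$, with orthonormal eigenvectors $g_j$. The functions $f_j=(g_j-\E_{\PP_0}g_j)/\sqrt{\gamma_j}$ are bounded, centered and orthonormal in $L^2(\PP_0)$. With $s=(1/n'+1/m')^{-1/2}$, define local alternatives by
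\[
d\PP_\theta\propto e^{s\,\theta\cdot f/n'}\,d\PP_0,\qquad d\QQ_\theta\propto e^{-s\,\theta\cdot f/m'}\,d\PP_0,\qquad\theta\in\R^J .
\]

\begin{proposition}\label{prop:lower}
In the regime \eqref{eq:regime}, suppose that nonnegative estimators satisfy $\limsup|\E_\theta T/V-1|\le b$ under $(\PP_\theta,\QQ_\theta)$ for every $\theta\in\R^J$.
\begin{enumerate}
\item If $J=1$, then $b\ge\beta(c\|C\|^2/\gamma_1^2)$.
\item If $\sum_{j\le J}\gamma_j^2>(c/2)\|C\|^2$, then $b>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The likelihood ratio of the data with respect to $\theta=0$ is $e^{\theta\cdot W-K(\theta)}$. Here $W$ is $s$ times the difference of the two sample means of $f$. Since $s/n'$ and $s/m'$ tend to zero, Taylor expansion gives
\[
K(\theta)\to\|\theta\|^2/2,\qquad s\Delta\to\sum_{j\le J}\theta_j\sqrt{\gamma_j}\,g_j,\qquad s^2\Sigma\to cC .
\]
By Eq.~\eqref{eq:V0},
\[
\frac{s^4V}{4c}\to w(\theta):=\sum_{j\le J}\gamma_j^2\theta_j^2+\frac c2\|C\|^2 .
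\]
Consider the nonnegative measures $\frac{s^4}{4c}\E_0[T\,\mathbf 1\{W\in dz\}]$. Their Laplace transforms equal $e^{K(\theta)}\frac{s^4}{4c}\E_\theta T$, which is eventually bounded for every $\theta$. This gives tightness, and uniform integrability of every exponential. Along a subsequence, the measures therefore converge weakly to a measure $\tau$, and their Laplace transforms converge as well.

Let $\varphi_J$ be the standard normal density on $\R^J$, and put $t=\tau/\varphi_J\ge0$. Then
\[
(t*\varphi_J)(\theta)=\int e^{\theta\cdot z-\|\theta\|^2/2}\,\tau(dz),\qquad |t*\varphi_J-w|\le bw .
\]
For $J=1$, division by $\gamma_1^2$ proves the first claim. If $b=0$, uniqueness of Laplace transforms shows that $t$ has density $w(z)-\sum_{j\le J}\gamma_j^2$. Under the hypothesis of the second claim this is negative near zero, which is impossible.
\end{proof}

When $c<2$, the second hypothesis holds for some $J$. Thus some bias persists near \emph{every} null distribution with $C\ne0$. The worst case is identified exactly by the next theorem.

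\begin{theorem}\label{thm:limit}
In the regime \eqref{eq:regime}, $B(n,m;n',m')\to\beta(c)$. The limit is unchanged if $\mathcal F_\delta$ is restricted to distributions with smooth densities.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, choose $x,y$ such that $g=k(x,\cdot)-k(y,\cdot)$ satisfies $\|g\|^2/4>\delta$. Let $\PP_0$ be uniform on $\{x,y\}$. Then $C=g\otimes g/4$ has rank one and $\|C\|>\delta$. For each $\theta$, the pair $(\PP_\theta,\QQ_\theta)$ eventually belongs to $\mathcal F_\delta$. Apply Proposition~\ref{prop:lower}(1) to nearly optimal estimators along a subsequence attaining $\liminf B$. This gives $\liminf B\ge\beta(c)$.

For the restricted class, add Gaussian noise to the two-point observations before applying the estimator. Let the noise level decrease so fast that $V$ changes by $o(M^{-2})$, uniformly over distributions on $\{x,y\}$. This is possible because $k$ is bounded and continuous. The noisy pairs eventually lie in $\mathcal F_\delta$, and the result is a randomized estimator for the two-point family with the same limiting bias. Proposition~\ref{prop:lower}(1) applies again.
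\end{proof}

\subsection{Sharp bias bounds in the Gaussian problem}

From now on $0<c<2$, so $0<a<1$. Set
\[
\omega=\pi/\sqrt a,\qquad\text{so that}\qquad \omega^2/2=\pi^2/(2-c).
\]
The unbiased function $q$ is negative exactly on $(-\sqrt a,\sqrt a)$. We replace Lebesgue measure by a quadrature whose nodes avoid this interval. The nodes are determined by
\[
S(u)=4^{-iu}\,\frac{\Gamma(1+iu/2)\,\Gamma(1/2-iu/2)}{\Gamma(1-iu/2)\,\Gamma(1/2+iu/2)} .
\]
In the strip $|\operatorname{Im}u|\le3/2$, its only singularity is a simple pole at $-i$. By Stirling's formula, it is bounded in this strip away from the pole. The identities $\Gamma(z+1)=z\Gamma(z)$ and $S(u)S(-u)=1$ give, for real $u$,
\begin{equation}\label{eq:S}
|S(u)|=1,\qquad |S(u+i)|^2=\frac{16u^2}{1+u^2}=|S(u-i)|^{-2}.
\end{equation}
Write $S(u)=e^{i\alpha(u)}$ on $\R$, with $\alpha(0)=0$. We use the standard identity
\[
\frac{\Gamma'}{\Gamma}\Big(\frac{z+1}2\Big)-\frac{\Gamma'}{\Gamma}\Big(\frac z2\Big)=2\int_0^\infty\frac{e^{-zx}}{1+e^{-x}}\,dx,\qquad\operatorname{Re}z>0 .
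\]
At $z=1+iu$ it yields
\begin{equation}\label{eq:alpha}
\alpha'(u)=-2\int_0^\infty\frac{1-\cos ux}{e^x+1}\,dx\in[-4\log2,\,0].
\end{equation}
Put $\Phi(z)=\omega z+2\alpha(z/\omega)$. Since $\omega^2>\pi^2>8\log2$, the derivative $\Phi'$ is bounded away from zero, and $0<\Phi'\le\omega$.

\begin{proposition}\label{prop:comb}
For $j\in\mathbb Z$, define $z_j$ by $\Phi(z_j)=(2j+1)\pi$. Let $t$ be the measure with mass $2\pi q(z_j)/\Phi'(z_j)$ at each $z_j$. Then $t$ is nonnegative, and
\begin{equation}\label{eq:upper}
\operatorname{bias}(t)\le32\,e^{-\omega^2/2}\,\frac{1+a/\omega^2}{(1-a)(1-16e^{-\omega^2})}.
\end{equation}
\end{proposition}

\begin{proof}
Since $|\Phi(z)|\le\omega|z|$, every node satisfies $|z_j|\ge\pi/\omega=\sqrt a$. Hence $t\ge0$.

All derivatives of $\Phi'$ are bounded by Eq.~\eqref{eq:alpha}. Poisson summation in the variable $\Phi(z)$ therefore applies, and gives
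\[
(t*\varphi)(\theta)=\sum_{l\in\mathbb Z}(-1)^lI_l,\qquad I_l=\int q(z)\varphi(z-\theta)e^{il\Phi(z)}\,dz .
\]
Here $I_0=v(\theta)$ and $I_{-l}=\overline{I_l}$. For $l\ge1$, write $e^{i\Phi(z)}=e^{i\omega z}S(z/\omega)^2$ and move the contour to $z=x+i\omega$. No pole is crossed. On this line, Eq.~\eqref{eq:S} gives
\[
|e^{i\Phi(z)}|=\frac{16e^{-\omega^2}x^2}{x^2+\omega^2},\qquad|\varphi(z-\theta)|=e^{\omega^2/2}\varphi(x-\theta),
\]
and $|q(z)|\le(1+a/\omega^2)(x^2+\omega^2)$. Consequently,
\[
|I_l|\le e^{\omega^2/2}\,(16e^{-\omega^2})^l\,(1+a/\omega^2)\,(\theta^2+1).
\]
Sum over $l\ne0$, using $16e^{-\omega^2}<1$ and $\theta^2+1\le v(\theta)/(1-a)$.
\end{proof}

Lower bounds come from signed mixtures of Gaussian densities. Let $\nu$ be a signed measure with $\int v\,d|\nu|<\infty$ and $\psi=\nu*\varphi\ge0$. For a rule of finite bias, put $D=t*\varphi-v$. Fubini's theorem gives
\begin{equation}\label{eq:dual}
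0\le\int\psi\,dt=\int v\,d\nu+\int D\,d\nu,\qquad\int v\,d\nu=\int q\psi\,dz .
\end{equation}
In particular,
\begin{equation}\label{eq:cert}
\beta(c)\ge-\int v\,d\nu\Big/\int v\,d|\nu| .
\end{equation}

The next proposition, proved in Appendix~\ref{app}, provides a family of such bounds. Call $H$ \emph{admissible} if $H(u)=\int h(s)e^{isu}\,ds$ for a real $h\in C_c^\infty(\R)$ with $\int h=1$ and $\int s\,h(s)\,ds=0$.

\begin{proposition}\label{prop:edge}
For every admissible $H$,
\[
\liminf_{c\uparrow2}e^{\omega^2/2}\beta(c)\ge\mathcal R(H):=
2\int_\R\frac{1-|H(u)|^2}{u^2}\,du\bigg/\int_\R\frac{u^2|H(u-i)|^2}{(1+u^2)^2}\,du .
\]
\end{proposition}

Optimizing over $H$ recovers the constant in Proposition~\ref{prop:comb}.

\begin{theorem}\label{thm:sharp}
We have $\beta(c)>0$ if and only if $c<2$. As $c\uparrow2$,
\[
\beta(c)=(32+o(1))\exp\Big(-\frac{\pi^2}{2-c}\Big).
\]
\end{theorem}

\begin{proof}
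Let $c<2$. Take a nonzero Schwartz function $\psi\ge0$ with compactly supported Fourier transform, and rescale it so that $\int q\psi<0$. It equals $\nu*\varphi$ for a real Schwartz function $\nu$, so Eq.~\eqref{eq:cert} gives $\beta(c)>0$.

The asymptotic upper bound is Eq.~\eqref{eq:upper}. For the lower bound, consider
\[
H_*(u)=S(u)\,\frac{\pi u/2}{\sinh(\pi u/2)} .
\]
Then $H_*(0)=1$, and $H_*'(0)=0$ by Eq.~\eqref{eq:alpha}. Also $H_*(-u)=\overline{H_*(u)}$ on $\R$. Eq.~\eqref{eq:S} gives
\begin{align*}
\int\frac{1-|H_*(u)|^2}{u^2}\,du&=\Big[\frac\pi2\coth\frac{\pi u}2-\frac1u\Big]_{-\infty}^{\infty}=\pi,\\
\int\frac{u^2|H_*(u-i)|^2}{(1+u^2)^2}\,du&=\frac{\pi^2}{64}\int\frac{du}{\cosh^2(\pi u/2)}=\frac\pi{16}.
\end{align*}
Thus $\mathcal R(H_*)=32$. It remains to approximate $H_*$ by admissible functions.

Put $H_\eta(u)=H_*(\eta u)$, with $\eta<1$ close to $1$. This multiplies the numerator of $\mathcal R$ by $\eta$. In the denominator, the factor $u^2$ controls the pole, because $|\eta(u-i)+i|\ge\eta|u|$. Dominated convergence gives $\mathcal R(H_\eta)\to32$ as $\eta\uparrow1$.

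Each $H_\eta$ is holomorphic and decays exponentially on a strip wider than $|\operatorname{Im}u|\le1$. It is therefore the transform of a real function $h_\eta$, with mass $1$ and mean $0$, such that $h_\eta(s)$ and $e^sh_\eta(s)$ are Schwartz functions. Cut off $h_\eta$ smoothly on growing intervals, then normalize and translate to restore its mass and mean. This produces admissible functions for which $h\to h_\eta$ and $e^sh\to e^sh_\eta$ in the Schwartz topology. The denominator of $\mathcal R$ converges. So does the numerator, since it equals $2\pi\iint|s-s'|h(s)h(s')\,ds\,ds'$. Proposition~\ref{prop:edge} finishes the proof.
\end{proof}

\section{Numerical bounds without additional data}\label{sec4}

The case $c=1$ is the setting of \cite{zhong}. Here an explicit measure with thirteen atoms determines the least bias within a factor of four.

\begin{corollary}\label{cor:one}
As $n,m\to\infty$ at any relative rate,
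\[
0.00088<\lim B(n,m;n,m)=\beta(1)<0.0034 .
\]
\end{corollary}

\begin{proof}
For $a=1/2$ and $\omega^2=2\pi^2$, the right side of Eq.~\eqref{eq:upper} is $0.00339\ldots$. For the lower bound, write
\[
\big[(x^3+x^{-3})-60(x^2+x^{-2})+850(x+x^{-1})-2900\big]^2=\sum_{j=-6}^6b_jx^j .
\]
The coefficients satisfy $b_{-j}=b_j$ and
\[
(b_0,\dots,b_6)=(9862202,\,-5032120,\,1072200,\,-107800,\,5300,\,-120,\,1).
\]
Let $\nu$ have mass $b_je^{j^2/4}$ at $j/\sqrt2$. Then $(\nu*\varphi)(z)=\varphi(z)\sum_jb_je^{jz/\sqrt2}\ge0$, and $v(j/\sqrt2)=(j^2+1)/2$. To the nearest integer, the sum of $|b_j|(j^2+1)e^{j^2/4}$ is $49\,445\,835$ over even $j$ and $49\,533\,438$ over odd $j$. Eq.~\eqref{eq:cert} gives $\beta(1)\ge87\,602/98\,979\,274>0.00088$.
\end{proof}

Table~\ref{tab} compares these bounds with the Gaussian counterparts of the standard remedies. There $z^2-1$ plays the role of the unbiased estimator $\widehat V_1$ of $V_1$, and $1/2$ that of $\widehat V_2$. In the first three rows, $t-q$ is nonnegative, even and nonincreasing in $|z|$, so the worst case is $\theta=0$. For a nonnegative quadratic polynomial, the ratio $(t*\varphi)/v$ at zero is at least twice its limit at infinity. This forces a bias of at least $1/3$.

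\begin{table}[h]
\centering
\caption{Worst-case relative bias of nonnegative rules in Eq.~\eqref{eq:beta} at $c=1$}\label{tab}
\begin{tabular}{llr}
\toprule
Method & Rule $t$ & Bias\\
\midrule
First-order plug-in or jackknife & $z^2$ & $100\%$\\
Truncating $\widehat V_1$ at zero & $(z^2-1)_++1/2$ & $96.8\%$\\
Truncating $\widehat V$ at zero & $(z^2-1/2)_+$ & $35.8\%$\\
Best quadratic rule & $2z^2/3$ & $33.3\%$\\
Proposed & Proposition~\ref{prop:comb} & $<0.34\%$\\
\midrule
Lower bound & any rule & $>0.088\%$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have determined how closely a nonnegative estimator can reproduce the unbiasedness of $\widehat V$.
\begin{itemize}
\item[(1)] For the Laplace and Gaussian kernels, exact unbiasedness requires doubling both samples.
\item[(2)] With fewer observations, the least relative bias over $\mathcal F_\delta$ tends to $\beta(c)$, which is positive for every $c<2$. Estimators using $O(N\log N)$ kernel evaluations come arbitrarily close to this limit.
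\item[(3)] The limit is asymptotic to $32\exp(-\pi^2/(2-c))$ as $c\uparrow2$, and lies between $0.088\%$ and $0.34\%$ at $c=1$.
\item[(4)] These results concern bias only. The proposed rules oscillate, and we make no claim about their mean squared error. The exact value of $\beta(1)$, and the least bias when $\delta=0$, remain open.
\end{itemize}

\appendix
\section{Proof of the asymptotic lower bound}\label{app}

We prove Proposition~\ref{prop:edge}. Fix an admissible $H$, with $h$ supported in $[-L,L]$. Suppose that, along a sequence $\omega\to\infty$, there are rules $t$ with
\[
|D|\le\kappa e^{-\omega^2/2}v,\qquad D=t*\varphi-v,
\]
where $\kappa$ is a finite constant. It suffices to show that $\kappa\ge\mathcal R(H)$.

\subsection{Construction of the test function}

Put $g(s)=\int(x-s)_+h(x)\,dx$. Then $g''=h$, with $g(s)=-s$ for $s\le-L$ and $g(s)=0$ for $s\ge L$. For large $\omega$, define
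\[
F(\xi)=\sin\Big(\frac\pi{\omega^2}\,g\big(\omega|\xi|-\omega^2/2\big)\Big),\qquad
\psi(z)=\Big(\int F(\xi)e^{i\xi z}\,d\xi\Big)^2 .
\]
For $|\xi|\le\omega/2-L/\omega$ we have $F(\xi)=\cos(\pi\xi/\omega)$. Hence $F$ is smooth, real, even and compactly supported, and $\psi$ is a nonnegative Schwartz function. By Plancherel's theorem and $a=\pi^2/\omega^2$,
\[
\int q\psi=2\pi\int(F'^2-aF^2)
=\frac{4\pi^3}{\omega^3}\int_{-\omega^2/2}^\infty\Big(g'^2\cos^2\frac{\pi g}{\omega^2}-\sin^2\frac{\pi g}{\omega^2}\Big)ds .
\]
The last integral vanishes if $g$ is replaced by $(-s)_+$, and the two functions agree outside $[-L,L]$. It therefore converges to $-\int(\mathbf 1\{s<0\}-g'^2)\,ds$.

Let $y(s)=-g'(s)=\int_s^\infty h$. Since $h$ has mean zero, $\int(y-\mathbf 1\{s<0\})\,ds=0$. Thus
\begin{align*}
\int(\mathbf 1\{s<0\}-g'^2)\,ds&=\int y(1-y)\,ds=\frac12\iint|s-s'|h(s)h(s')\,ds\,ds'\\
&=\frac1{2\pi}\int\frac{1-|H(u)|^2}{u^2}\,du ,
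\end{align*}
where the last step uses $\int(1-\cos ux)u^{-2}\,du=\pi|x|$. We conclude that
\begin{equation}\label{eq:A1}
\omega^3\int q\psi\to-2\pi^2\int\frac{1-|H(u)|^2}{u^2}\,du .
\end{equation}

\subsection{Asymptotics of the signed mixture}

We have $\psi=\nu*\varphi$, where $\nu(\theta)=\int(F*F)(\xi)e^{\xi^2/2}e^{i\xi\theta}\,d\xi$. Choose a smooth real $\chi$ with $\chi(\xi)+\chi(-\xi)=1$ and $\chi=0$ on $(-\infty,-1]$. Put $g_\omega(s)=(\omega^2/\pi)F(\omega/2+s/\omega)$. The substitution $\xi=\omega+s/\omega$ gives
\begin{equation}\label{eq:A2}
\nu(\theta)=\frac{2\pi^2e^{\omega^2/2}}{\omega^6}\operatorname{Re}\big[e^{i\omega\theta}U_\omega(\theta/\omega)\big],
\end{equation}
where
\[
U_\omega(u)=\int\chi(\omega+s/\omega)\,e^{s+s^2/(2\omega^2)}\,(g_\omega*g_\omega)(s)\,e^{isu}\,ds .
\]
The functions $g_\omega$ vanish for $s\ge L$. Their derivatives of each positive order are bounded uniformly in $\omega$, and $g_\omega\to g$ locally with all derivatives. Hence $g_\omega*g_\omega\to g*g$ locally with all derivatives, and each derivative, including the zeroth, is $O((1+|s|)^3)$.

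The integrand defining $U_\omega$ is supported in $[-\omega^2-\omega,2L]$. On the negative part of this interval, $s+s^2/(2\omega^2)\le s/3$, and the derivatives of this exponent are uniformly bounded. So the factor multiplying $e^{isu}$ converges to $e^s(g*g)(s)$ in the Schwartz topology. In the same topology,
\begin{equation}\label{eq:A3}
U_\omega(u)\to U(u)=\Big(\int g(s)e^{is(u-i)}\,ds\Big)^2=\frac{H(u-i)^2}{(u-i)^4}.
\end{equation}

\subsection{The first harmonic of the bias}

Put $D_\omega(u)=e^{\omega^2/2}\omega^{-2}D(\omega u)$, so that $|D_\omega(u)|\le\kappa(u^2+\omega^{-2})$. Pass to a subsequence along which, for every $l\in\mathbb Z$, the function $D_\omega(u)e^{il\omega^2u}$ converges to a limit $A_l(u)$. Convergence here is weak-$*$ in $L^\infty$ after division by $1+u^2$. Clearly $A_{-l}=\overline{A_l}$.

We first show that $A_l=0$ for $|l|\ge2$. Let $w$ have Fourier transform in $C_c^\infty$, and put $G(\theta)=e^{il\omega\theta}w(\theta/\omega)$. Taking Fourier transforms shows that
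\[
(G*\varphi)(z)=e^{-l^2\omega^2/2}e^{il\omega z}w_\omega(z/\omega),
\]
with $w_\omega$ bounded in the Schwartz space. Since $D=(t-q)*\varphi$, Eq.~\eqref{eq:mass} gives
\[
\int D_\omega(u)e^{il\omega^2u}w(u)\,du=\frac{e^{\omega^2/2}}{\omega^3}\int(G*\varphi)\,d(t-q)=O\big(e^{(1-l^2)\omega^2/2}\big).
\]
Such $w$ are dense in $L^1((1+u^2)\,du)$, so $A_l=0$.

Next, let $p(x)=\sum_lp_le^{ilx}$ be a trigonometric polynomial. The function $|p(\omega^2u)|$ converges weakly to its mean over a period. Therefore
\[
\Big|\sum_lp_lA_l(u)\Big|\le\kappa u^2\cdot\frac1{2\pi}\int_0^{2\pi}|p(x)|\,dx\qquad\text{for almost every }u.
\]
Take $p(x)=\frac12[K_J(x-x_0)-K_J(x-x_0-\pi)]$, where $K_J(x)=\sum_{|l|<J}(1-|l|/J)e^{ilx}\ge0$ is the Fej\'er kernel. The mean of $|p|$ is at most $1$, while $p_0=0$ and $p_{\pm1}=(1-1/J)e^{\mp ix_0}$. Letting $x_0$ range over the rationals and $J\to\infty$, we obtain
\[
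2|A_1(u)|\le\kappa u^2\qquad\text{for almost every }u.
\]

By Eqs.~\eqref{eq:A2} and~\eqref{eq:A3},
\[
\omega^3\int D\,d\nu\to2\pi^2\operatorname{Re}\int A_1U\,du\le\pi^2\kappa\int\frac{u^2|H(u-i)|^2}{(1+u^2)^2}\,du .
\]
Eq.~\eqref{eq:dual} states that $\int q\psi+\int D\,d\nu\ge0$. Together with Eq.~\eqref{eq:A1}, this gives $\kappa\ge\mathcal R(H)$. \qed

\end{document}
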